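# A Short Proof of Rapid Mixing for Length-Weighted Vertical-Monotone Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari and Penna introduced a local Markov chain that samples vertical-monotone paths between two vertices of a hole-free sub-grid, giving a path of length $\ell$ a weight $\lambda^{\ell}$. For $\lambda\in(0,1]$ they bounded the mixing time of a slightly lazier version by $O(n^3/\lambda^2)$, where $n$ is the number of vertices. Their proof combines a theorem on path coupling without contraction with an enumeration of local configurations. We give a short proof that needs neither. It rests on the observation that the acceptance probability of a move is a sum of two terms, which cancel against terms of the neighboring rows when all moves are added up. For the same graphs and every $\lambda\in(0,1]$, we obtain the bounds $16n^3$ for the chain and $32n^3$ for its lazier version. The cubic order is attained on ladder graphs.

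## 1 Introduction

A common way to generate a random path with prescribed endpoints is to start from any such path and modify it repeatedly, one face of the graph at a time. The desired distribution is usually easy to obtain in the limit. The difficulty lies in bounding the *mixing time*, the number of modifications needed to get close to that limit.

We consider the distribution

$$\pi(x)\propto\lambda^{|x|},\tag{1}$$

where $|x|$ is the number of edges of the path $x$. Montanari and Penna [8] studied a chain of this kind for simple paths in planar graphs and showed that it can mix slowly. Their main result [8, Theorem 11] is a positive one, for paths that never go up in a sub-grid without holes. For this setting they define a chain $\mathcal M_{mon}$, and prove that a lazier version $\mathcal M^*_{mon}$ mixes in $O(n^3/\lambda^2)$ steps for all $\lambda\in(0,1]$. The proof examines two paths that differ in one cell. It first rules out the four diagonal cells, then goes through the possible shapes of the paths near the other four, and finally invokes a theorem of Bordewich and Dyer [1]. We know of no other proof of this result.

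Related chains have been studied extensively. Luby, Randall and Sinclair [6] analyzed chains on non-intersecting lattice paths by showing that the area between two coupled copies does not grow in expectation, and Wilson [11] sharpened their bounds by using a weighted area. In statistical physics, vertical-monotone paths with distribution (1) form the one-dimensional *solid-on-solid* model. Its single-site dynamics in a box was analyzed by Martinelli and Sinclair [7] and by Caputo, Martinelli and Toninelli [2]. The chain in [7] has different acceptance probabilities from $\mathcal M_{mon}$, and its authors point out that the distance between two coupled copies can grow in expectation.

### 1.1 Our Results

We prove the theorem of Montanari and Penna in the following stronger form (Theorem 6). On every hole-free sub-grid with $n$ vertices, and for every $\lambda\in(0,1]$,

$$t_{mix}(\mathcal M_{mon})\le 16n^3\qquad\text{and}\qquad t_{mix}(\mathcal M^*_{mon})\le 32n^3 .$$

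Thus the factor $1/\lambda^2$ and the extra laziness are both unnecessary. Ladder graphs show that the exponent cannot be lowered for any $\lambda\in(0,1]$ (Proposition 7).

The idea is to follow the area to the left of a *single* path, rather than the surroundings of a cell in which two paths differ. Two consecutive vertical edges of a path pull on each other with equal and opposite strength. These pulls cancel, so the expected change in area comes only from the endpoints of the path and the boundary of the graph. The boundary pushes inwards, and therefore two ordered paths do not drift apart. This one identity, equation (7), replaces the case analysis. A second-moment computation of a few lines then replaces the theorem of [1].

The general tools are not new. Sandwiching all copies of a monotone chain between two extreme ones is the method of Propp and Wilson [9], and the second-moment argument for the area is that of [6]. Rates that are additive over the two neighbors appear in the zero-temperature interface dynamics of Spohn [10] and of Lacoin, Simenhaus and Toninelli [4, Section 3.2], which corresponds to $\lambda=0$ without walls. A monotone boundary correction to the drift is used in [7, Lemma 3.2] for a non-local chain. The acceptance probabilities that make the cancellation possible were chosen in [8]. Our contribution is to notice their additive form and to derive the theorem from it.

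## 2 Preliminaries

**Grids and paths.** Let $G$ be a finite subgraph of the square lattice $\mathbb Z^2$, with $n$ vertices and $f$ faces, the outer face included. We assume that $G$ has *no holes*: each inner face is a *cell*, that is, a unit square of the lattice. Distinct cells have distinct lower-left corners, and a rightmost vertex of $G$ is not such a corner for any inner face. Hence $f\le n$.

Fix vertices $s$ and $t$, with $s$ lying $k\ge0$ units higher than $t$. A simple path from $s$ to $t$ is *vertical-monotone* if it never goes up. Let $\Omega$ be the set of these paths in $G$. To avoid trivialities we assume $|\Omega|\ge2$.

Number the rows of cells between $s$ and $t$ by $1,\dots,k$, from the top. A path $x\in\Omega$ has exactly one vertical edge in row $i$, and we call its abscissa $x_i$. Let $x_0$ and $x_{k+1}$ be the abscissas of $s$ and $t$. The rest of the path consists of the horizontal segments from $x_i$ to $x_{i+1}$, so we identify $x$ with the vector $(x_0,\dots,x_{k+1})$. Every integer vector with these two end values describes a simple vertical-monotone path in $\mathbb Z^2$, though not necessarily in $G$. We write $e_i$ for the $i$-th unit vector, and $x\le y$ if $x_i\le y_i$ for all $i$.

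**Markov chains and mixing time.** For an irreducible and aperiodic chain with transition matrix $P$ and stationary distribution $\pi$, let

$$t_{mix}:=\min\Big\{\tau\ge 0:\ \max_{x\in\Omega}\|P^\tau(x,\cdot)-\pi\|_{TV}\le 1/4\Big\}.$$

We use two textbook facts [5]. First, a distribution $\pi$ is stationary if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$ (*detailed balance*). Second, the total variation distance between the laws of two jointly defined random variables is at most the probability that they differ (the *coupling inequality*).

## 3 A Markov Chain for Vertical-Monotone Paths

Suppose that the edges shared by a path $x$ and an inner face form one sub-path, of length at least one. *Rerouting* $x$ along that face replaces these edges with the other edges of the face, provided the result is simple.

Fix $\lambda\in(0,1]$ and put $\delta:=\lambda^2$ and $\gamma:=(1+\delta)/2$. To treat both chains of [8] at once, we introduce a parameter $0<p\le 1/(2f)$.

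**Definition 1.** *One step of the chain $\mathcal M_p$ from the path $x$ is as follows.*

1. *Select at most one inner face, each with probability $p$.*
2. *Stay at $x$ if no face is selected, if $x$ cannot be rerouted along the selected face, or if rerouting would replace one horizontal edge with three edges.*
3. *Otherwise reroute with probability $\delta$, $\gamma$ or $1$, according to whether one, two or three edges are removed from $x$.*

The chain $\mathcal M_{mon}$ is $\mathcal M_p$ with $p=1/(2f)$. If $P$ is its transition matrix and $p_{min}$ is the smallest non-zero entry of $P$, then $\mathcal M^*_{mon}$ is defined by the matrix $(P+p_{min}I)/(1+p_{min})$. So $\mathcal M^*_{mon}$ is $\mathcal M_p$ with $p=1/(2f(1+p_{min}))\ge 1/(4f)$. From now on $P$ denotes the transition matrix of $\mathcal M_p$.

**The state space.** For $0\le i\le k+1$, let $a_i$ and $b_i$ be the smallest and largest values of $x_i$ over $\Omega$. Note that $a_0=b_0$ and $a_{k+1}=b_{k+1}$. Put $D:=\sum_i(b_i-a_i)$.

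**Lemma 2.** *Let $x\in\Omega$ and $1\le i\le k$. The cell just to the right of the vertical edge of $x$ in row $i$ is a face if and only if $x_i<b_i$. The cell just to its left is a face if and only if $x_i>a_i$. Moreover, $\Omega$ consists of all integer vectors $x$ with $a\le x\le b$, and $D<f$.*

*Proof.* Let $\mathsf c$ be the cell on the right. If $\mathsf c$ is a face, then $x+e_i\in\Omega$, because each edge of $x+e_i$ belongs to $x$ or to $\mathsf c$. In particular $x_i<b_i$.

Conversely, suppose that $y_i>x_i$ for some $y\in\Omega$. The closed walk that follows $x$ and returns along $y$ crosses the rightward ray from the center of $\mathsf c$ exactly once. So this center is not in the outer face. Since $G$ has no holes, $\mathsf c$ is a face. The left side is symmetric.

It follows that any coordinate can be changed by one unit within $[a_i,b_i]$ without leaving $\Omega$, so $\Omega$ is the whole box. The $b_i-a_i$ cells between $a_i$ and $b_i$ in row $i$ are then inner faces, which gives $D<f$. □

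**The transitions.** Write $j\sim i$ if $i,j\in\{0,\dots,k+1\}$ and $|i-j|=1$. For $0\le i\le k+1$ define

$$R_i(x):=\sum_{j\sim i}w(x_j-x_i),\qquad L_i(x):=\sum_{j\sim i}w(x_i-x_j),\qquad\text{where } w(d):=\begin{cases}1/2& d>0,\\ \delta/2& d\le0.\end{cases}$$

**Lemma 3.** *The only transitions of $\mathcal M_p$ from $x$ to another state are*

$$P(x,x+e_i)=p\,R_i(x)\ \ \text{ if } x_i<b_i,\qquad P(x,x-e_i)=p\,L_i(x)\ \ \text{ if } x_i>a_i.\tag{2}$$

*Proof.* A face containing no vertical edge of $x$ shares with $x$ no edge, one horizontal edge, or two opposite edges. It therefore gives no move.

Consider the face just to the right of the vertical edge in row $i$, which exists exactly when $x_i<b_i$. Its top side lies on $x$ if and only if $x_{i-1}>x_i$, and its bottom side if and only if $x_{i+1}>x_i$. If $m$ of these two inequalities hold, then rerouting removes $1+m$ edges and yields $x+e_i$. The acceptance probabilities $\delta,\gamma,1$ for $m=0,1,2$ are equal to $m/2+(2-m)\delta/2=R_i(x)$. The left side is symmetric. □

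Two properties can be read off the definition of $R_i$ and $L_i$. Exchanging the names of $i$ and $j$ in the double sum gives

$$\sum_{i=0}^{k+1}R_i(x)=\sum_{i=0}^{k+1}L_i(x).\tag{3}$$

Since $\delta\le1$, the function $w$ is non-decreasing, and so

$$x\le y\ \text{ and }\ x_i=y_i\quad\Longrightarrow\quad R_i(x)\le R_i(y)\ \text{ and }\ L_i(x)\ge L_i(y).\tag{4}$$

## 4 Analysis of $\mathcal M_p$

**Ergodicity and stationary distribution.** The state space is a box and all the probabilities in (2) are positive, so the chain is irreducible. It is aperiodic because $P(x,x)\ge1/2$. A move that adds two to the length has probability $p\lambda^2$, and its reverse has probability $p$. A move that preserves the length has probability $p\gamma$, as does its reverse. By detailed balance, the stationary distribution is (1).

**The coupling.** We move all paths with the same random choices. Select at most one of the $2(f-1)$ pairs consisting of an inner face and a direction (left or right), each with probability $p$. Independently, draw $U$ uniformly from $[0,1]$. If the face lies in row $i$, then:

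- for the direction *right*, each path $x$ that contains the left side of the face and satisfies $U\le R_i(x)$ moves to $x+e_i$;
- for the direction *left*, each path $x$ that contains the right side of the face and satisfies $U\le L_i(x)$ moves to $x-e_i$.

All other paths stay where they are. We write $x'$ for the new position of $x$. By Lemmas 2 and 3, $x'$ has law $P(x,\cdot)$.

Let $S(x):=\sum_i x_i$. For $x\le y$, the *gap* $S(y)-S(x)$ is the number of cells between the two paths.

**Lemma 4.** *Let $x,y\in\Omega$ with $x\le y$. Then:*

1. *$x'\le y'$;*
2. *if $x\ne y$, the gap decreases by one with probability at least $p/2$;*
3. *the gap does not increase in expectation.*

*Proof.* (1) All moves in a step are unit moves in the same row $i$ and the same direction, so the order can break only if $x_i=y_i$. In that case (4) shows that $y$ moves right whenever $x$ does, and that $x$ moves left whenever $y$ does.

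(2) Let $i$ be the first index with $x_i<y_i$, so that $x_{i-1}=y_{i-1}$. This common value is larger than $x_i$ or smaller than $y_i$. Hence $R_i(x)\ge1/2$ or $L_i(y)\ge1/2$. Both $x\to x+e_i$ and $y\to y-e_i$ are transitions of the chain, and by (2) one of them occurs with probability at least $p/2$. When it does, the other path stays where it is, because $x_i\ne y_i$.

(3) Let $\mu(x):=\mathbb E[S(x')]-S(x)$. We must show that

$$\mu(y)\le\mu(x).\tag{5}$$

With all indices ranging over $0,\dots,k+1$, Lemma 3 gives

$$\frac{\mu(x)}p=\sum_{i:\,x_i<b_i}R_i(x)-\sum_{i:\,x_i>a_i}L_i(x).\tag{6}$$

By (3), the two sums would be equal if they were taken over all indices. So only the missing terms remain:

$$\frac{\mu(x)}p=\sum_{i:\,x_i=a_i}L_i(x)-\sum_{i:\,x_i=b_i}R_i(x).\tag{7}$$

Now compare $x$ with $y$. If $y_i=a_i$, then $x_i=a_i$, and $L_i(x)\ge L_i(y)$ by (4). If $x_i=b_i$, then $y_i=b_i$, and $R_i(x)\le R_i(y)$ by (4). All terms are non-negative. Passing from $x$ to $y$ can therefore only decrease the first sum in (7) and increase the second, which proves (5). □

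**Mixing time.** The gap is bounded, has no upward drift, and keeps fluctuating until it vanishes. We now turn this into a bound on the distance from stationarity.

**Lemma 5.** *For every $x\in\Omega$ and $\tau\ge1$,*

$$\|P^\tau(x,\cdot)-\pi\|_{TV}\le\frac{2D^2}{p\,\tau}.$$

*Proof.* Run the coupling from the extreme paths $X_0=a$ and $Y_0=b$. By Lemma 4(1), a copy started at $x$ and a copy started from $\pi$ both stay between $X_\tau$ and $Y_\tau$. By the coupling inequality, the distance in question is at most $q_\tau:=\mathbb P[X_\tau\ne Y_\tau]$. Paths that have met stay together, so $q_\tau$ is non-increasing.

Let $A_\tau:=D-(S(Y_\tau)-S(X_\tau))\in[0,D]$ and $\Delta_\tau:=A_{\tau+1}-A_\tau$. Given $(X_\tau,Y_\tau)$, Lemma 4 says that $\Delta_\tau$ has non-negative mean, and that it equals $1$ with probability at least $p/2$ if $X_\tau\neq Y_\tau$. Therefore

$$\mathbb E[A_{\tau+1}^2]-\mathbb E[A_\tau^2]=2\,\mathbb E[A_\tau\Delta_\tau]+\mathbb E[\Delta_\tau^2]\ge\frac p2\,q_\tau .$$

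Summing over the first $\tau$ steps gives

$$D^2\ge\mathbb E[A_\tau^2]\ge\frac p2\,(q_0+\dots+q_{\tau-1})\ge\frac p2\,\tau\,q_\tau.\qquad\square$$

**Theorem 6.** *For every hole-free sub-grid with $n$ vertices, all endpoints $s,t$ as in Section 2, and every $\lambda\in(0,1]$,*

$$t_{mix}(\mathcal M_{mon})\le16fD^2\le16n^3\qquad\text{and}\qquad t_{mix}(\mathcal M^*_{mon})\le32fD^2\le32n^3 .$$

*In particular, the mixing time of $\mathcal M^*_{mon}$ is $O(n^3/\lambda^2)$.*

*Proof.* By Lemma 5, the distance from $\pi$ is at most $1/4$ as soon as $\tau\ge 8D^2/p$. We have $1/p=2f$ for the first chain and $1/p\le4f$ for the second. Finally, $D<f\le n$. □

As a function of $n$ alone, the bound is optimal up to the constant. The proof of this is in Appendix A.

**Proposition 7.** *Let $G$ be the ladder with $n\geq4$ vertices formed by a single row of cells, with $s$ its top-left and $t$ its bottom-right corner. For every $\lambda\in(0,1]$, both $\mathcal M_{mon}$ and $\mathcal M^*_{mon}$ have mixing time at least $(n-2)^3/128$.*

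## 5 Conclusion

For vertical-monotone paths in hole-free sub-grids, and for each $\lambda\in(0,1]$, the worst-case mixing time of the chain of Montanari and Penna is $\Theta(n^3)$, with constants independent of $\lambda$. Each hypothesis has a clear role in the proof. The absence of holes makes the state space a box, the condition $\lambda\le1$ gives the monotonicity (4), and the choice $\gamma=(1+\delta)/2$ gives the additive form behind (3).

The argument relies on describing a path by one number per row. It says nothing about the unrestricted chain on all simple paths, whose rapid mixing on square grids is conjectured in [8].

## A Postponed Proof

### A.1 Proposition 7

*Proof.* The ladder has $m=(n-2)/2$ cells and $f=m+1$ faces. A path is determined by $x_1\in\{0,\dots,m\}$. All paths have the same length, so $\pi$ is uniform and $\pi(x_1\ge m/2)\ge1/2$.

By Lemma 3, $x_1$ moves to each adjacent value with probability $p\gamma\le p$. This is the classical symmetric random walk on an interval (see, e.g., [3]), slowed down. From any state, the expected increase of $x_1^2$ in one step is at most $2p$. If the chain starts at $x_1=0$, then after $\tau$ steps Markov's inequality gives

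$$\mathbb P[x_1\ge m/2]\le \frac{8p\tau}{m^2}.$$

For $\tau<m^2/(32p)$ this is less than $1/4$, so the distance from $\pi$ exceeds $1/4$. Both chains have $p\le1/(2f)$, and hence

$$t_{mix}\ge \frac{m^2}{32p}\ge\frac{m^3}{16}=\frac{(n-2)^3}{128}.\qquad\square$$
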